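# Noise Need Not Accumulate: Optimal Algorithms for Inexact Matrix-Vector Products, with Applications to PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithms that access a matrix $A$ through products corrupted by adversarial noise of size $\eta$. Aguié, Even and Massoulié recently showed that momentum accelerates the power method at no cost in noise tolerance. We show that a general and exact principle lies behind this. Every polynomial of degree $n$ can be applied with $n$ noisy products so that the worst case over all noise sequences equals the worst case over a single fixed perturbation $A+E$ with $\|E\|\le\eta$. This determines the exact minimax error of computing $f(A)b$ among all randomized algorithms, for every continuous function, spectral set, number of products and noise level. When the spectrum ranges over an interval, we deduce that the noiseless approximation rate and the best possible noise floor are attained together, for every $f$. For rank-$k$ PCA, we characterize the number of noisy iterations for every set of unwanted eigenvalues, up to universal constants in the iteration count and the noise level. This recovers the accelerated rate under the same noise conditions, and can be exponentially smaller on structured spectra.

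## 1 Introduction

Many algorithms for Principal Component Analysis (PCA), linear systems and matrix functions use a matrix $A$ only through the map $x\mapsto Ax$. Often this map is itself approximated, by gossip over a network, by sampling, or by an inner solver. The algorithm then receives $Ax+\xi$, where the error $\xi$ is bounded but changes from one product to the next. Both the number of products and their accuracy have a cost, and one would like to know the best trade-off between them.

Hardt and Price (2014) analyzed the power method in this model. Aguié, Even and Massoulié (2026) proved that the Accelerated Noisy Power Method (ANPM) reaches the Chebyshev rate under the same noise conditions. Their argument is specific to the Chebyshev recurrence, and their tightness results concern ANPM only. Their work raises a more basic question. Can every fast matrix-vector method be made as robust as the problem allows, and what is the best that any algorithm can do with $n$ noisy products?

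We answer this question exactly. One option for the adversary is to fix a matrix $E$ with $\|E\|\le\eta$ and answer every query with $A+E$. Choosing a new error at each step looks much stronger, and against the Lanczos method it is stronger (Proposition 3.4). We prove that against a suitably chosen recurrence it gains nothing in the worst case.

**Table 1.** Guarantees under adversarial noise. The best approximation error $a_n(f)$ and the operator modulus of continuity $\omega_f$ are defined in Section 2.2. The PCA rows all use noise conditions (4), with absolute gap $\Delta$, initial tangent $\tau$ and the Green function value $G$ of Section 3.

| Task | Result | Products | Error |
|---|---|---|---|
| $f(A)b$, spectrum in $[-1,1]$ | Allen-Zhu and Li (2017) | $O(n)$ | truncation error $+\,O(n^3\eta\max\lvert f\rvert)$, for $\eta\lesssim n^{-2}$ |
| | **Theorem 2.4** | $O(n)$ | $O(a_n(f)+\omega_f(\eta))$, optimal |
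| $f(A)b$, any spectral set | **Theorem 2.2** | $n$ | exact minimax value |
| PCA | Hardt and Price (2014) | $O(\frac{\lambda_k}{\Delta}\log\frac\tau\varepsilon)$ | $\varepsilon$ |
| | Aguié et al. (2026) | $O(\sqrt{\lambda_k/\Delta}\,\log\frac\tau\varepsilon)$ | $\varepsilon$ |
| | **Theorem 3.1** | $O(\frac1{G(\varepsilon\Delta)}\log\frac\tau\varepsilon)$ | $\varepsilon$ |

### 1.1 Related Work

**Noisy power methods.** The analysis of Hardt and Price (2014) was extended to wider gaps by Balcan et al. (2016). Xu (2023) obtained acceleration under much stronger noise conditions, which Aguié et al. (2026) relaxed. These rates use the unwanted spectrum only through an eigengap.

**Inexact Krylov methods.** The errors made on orthonormal queries can be collected into one perturbation of $A$ (Simoncini and Szyld, 2003), whose norm may be $\eta\sqrt n$. Allen-Zhu and Li (2017, Theorem 6.4) analyze Clenshaw's recurrence in our noise model, with losses polynomial in $n$. Greenbaum (1989) relates finite-precision Lanczos to polynomial approximation on small intervals around the eigenvalues. Musco, Musco and Sidford (2018) prove lower bounds for such stable polynomials, and ask whether they characterize the convergence of finite-precision Lanczos. Theorem 2.2 gives an exact characterization of this kind for adversarial errors. It does not address the particular errors produced by rounding. Green functions and pseudospectra are classical tools for exact Krylov methods (Driscoll, Toh and Trefethen, 1998).

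**Lower bounds.** For exact products, the optimality of Krylov methods goes back to Nemirovsky and Yudin (1983). Randomized algorithms are treated by Simchowitz, El Alaoui and Recht (2018), Chewi et al. (2024), and Dereziński, Epperly and Meyer (2026). Our Lemma A.2 is a variant of the reduction to block Krylov methods of Chewi et al.

**Robust control.** The separation argument in Theorem 2.3 is a finite-dimensional form of the lossless S-procedure (Megretski and Treil, 1993; Shamma, 1994; Dullerud and Paganini, 2000). Similar Gram matrix arguments underlie performance estimation (Drori and Teboulle, 2014). Changing coordinates to reduce noise is an old idea in filter design (Mullis and Roberts, 1976). Our observation is that the multiplier certifying robustness to a fixed perturbation can be factored into a new algorithm, which uses no extra products and withstands arbitrary noise.

### 1.2 Our Contributions

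**(i)** We prove a lossless transfer from fixed perturbations to adversarial noise (Theorem 2.3). It gives the exact minimax error of noisy matrix-vector algorithms (Theorem 2.2), also for nonsymmetric matrices.

**(ii)** We show that on an interval there is no trade-off between speed and noise tolerance, for any continuous function and up to universal constants (Theorem 2.4).

**(iii)** We give upper and lower bounds for noisy rank-$k$ PCA on every spectral set (Theorems 3.1 and 3.2). The lower bound holds for all randomized algorithms. It shows that away from intervals, noise can increase the number of iterations superpolynomially.

Our algorithms know the class of inputs and the noise level, and their arithmetic outside the products is exact. The upper bounds hold in every dimension. The lower bounds use a sufficiently large dimension.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $C$ for a universal constant that may change from line to line. The space $\mathcal P_n$ consists of the real polynomials of degree at most $n$, identified with their vectors of monomial coefficients. For a nonempty compact $K\subset\mathbb R$, let
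$$K_\rho=\{z\in\mathbb C:\operatorname{dist}(z,K)\le\rho\}.$$

For a symmetric matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, the columns of $U_k$ are the first $k$ eigenvectors and those of $U_{-k}$ are the others. The set $\mathrm{St}(d,k)$ consists of the $d\times k$ matrices with orthonormal columns. The largest principal angle $\theta_k=\theta_k(U_k,X)$ satisfies $\cos\theta_k=\sigma_{\min}(U_k^\top X)$. Moreover, $\tan\theta_k\le\tau$ if and only if $\|U_{-k}^\top Xu\|\le\tau\|U_k^\top Xu\|$ for all $u$.

## 2 The Noisy Power Method with General Momentum

An *$\eta$-oracle* for $A$ answers a query $x$ with $Ax+\xi$, where $\|\xi\|\le\eta\|x\|$. The error may depend on the input and on the whole history.

A *monic basis* is a sequence of real monic polynomials $\phi_0,\dots,\phi_n$ with $\deg\phi_t=t$. Given such a basis and $p\in\mathcal P_n$, expand
$$z\phi_t=\phi_{t+1}+\sum_{s\le t}\beta_{t,s}\phi_s,\qquad p=\sum_{t\le n}\alpha_t\phi_t .$$
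The associated method uses $n$ noisy products:
$$x_0=b,\qquad x_{t+1}=(Ax_t+\xi_t)-\sum_{s\le t}\beta_{t,s}x_s,\qquad y=\sum_{t\le n}\alpha_tx_t. \tag{1}$$
Without noise, $y=p(A)b$ whatever the basis. With noise, the basis matters, because it decides which vectors are sent to the oracle. Up to normalization, monomials give the power method and scaled Chebyshev polynomials give ANPM.

### 2.1 Main Result

**Definition 2.1.** A *problem* is a nonempty, norm-bounded family $\mathcal F$ of pairs $(A,F)$ of real square matrices of the same size, closed under direct sums and simultaneous orthogonal conjugation. Its minimax error is
$$\mathcal E_n(\eta)=\inf_{\text{algorithms}}\ \sup_{(A,F)\in\mathcal F,\ \|b\|=1,\ \eta\text{-oracles}}\mathbb E\|y-Fb\|.$$
The infimum is over all randomized adaptive algorithms that receive $b$, make at most $n$ queries and output a vector $y$.

The main example is $F=f(A)$, where $f$ is real and continuous on a compact $K\subset\mathbb R$, and $A$ ranges over the symmetric matrices with spectrum in $K$. Another is $F=A^{-1}$, where $\|A\|\le L$ and $A+A^\top\succeq I$.

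**Theorem 2.2.** *For every problem, every $n\ge1$ and every $\eta>0$,*
$$\mathcal E_n(\eta)=\min_{p\in\mathcal P_n}\ \sup_{(A,F)\in\mathcal F,\ \|E\|\le\eta}\|p(A+E)-F\|. \tag{2}$$
*This error is attained by a deterministic method of the form (1).*

**Interpretation.** The matrix $E$ is fixed throughout the computation, and need not be symmetric. Thus adaptivity does not help the adversary. Likewise, randomness and nonlinear operations such as orthogonalization do not help the algorithm.

**Finding the optimal method.** In the main example, the proof shows that $\mathcal E_n(\eta)^2$ is the least $\sigma$ for which there are $p\in\mathcal P_n$ and an $n\times n$ matrix $P\succeq0$ such that
$$(p^\top v-f(\lambda)v_0)^2+\eta^2v_-^\top Pv_--(v_+-\lambda v_-)^\top P(v_+-\lambda v_-)\le\sigma v_0^2 \tag{3}$$
for all $\lambda\in K$ and $v\in\mathbb R^{n+1}$. Here $v_-=(v_0,\dots,v_{n-1})$ and $v_+=(v_1,\dots,v_n)$. By a Schur complement, (3) is one linear matrix inequality in $(p,P,\sigma)$ for each $\lambda$. Designing the optimal algorithm is therefore a convex problem that does not involve the dimension. The basis is read off a Cholesky factorization of $P$.

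**Computational cost.** Besides its $n$ products, method (1) stores $O(n)$ vectors and uses $O(n^2d)$ operations.

The upper bound in Theorem 2.2 comes from a more general statement, which allows anisotropic noise and any quadratic guarantee. An *instance* is a triple $(A,W,Q)$, where $A,W\in\mathbb R^{d\times d}$, $W$ is invertible, and $Q$ is a quadratic form on $\mathbb R^d\times\mathbb R^d$. In a direct sum of instances, the forms are added.

**Theorem 2.3 (Transfer).** *Consider a nonempty family of instances closed under direct sums, and let $p\in\mathcal P_n$ with $n\ge1$. Suppose that for every instance and every $b$,*
$$Q\big(b,p(A+E)b\big)\le0\quad\text{whenever }\|WE\|\le1.$$
*Then there is one monic basis such that, for every instance and every $b$, the output of (1) satisfies*
$$Q(b,y)\le0\quad\text{whenever }\|W\xi_t\|\le\|x_t\|\text{ for all }t<n.$$

**Proof sketch.** The full proofs are in Appendix B. To each run we associate a symmetric matrix $\Gamma$, the Gram matrix of the queries minus that of the weighted errors. The run is explained by a fixed perturbation exactly when $\Gamma\succeq0$. Adversarial noise only guarantees that the diagonal of $\Gamma$ is nonnegative in the basis of the queries. Direct sums make the set of runs convex, so duality replaces $\Gamma\succeq0$ by one inequality $\langle P,\Gamma\rangle\ge0$. In a basis that diagonalizes $P$, this inequality involves only the diagonal. The Cholesky basis does so and is triangular, so each query can be computed from earlier answers.

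### 2.2 No Trade-off on an Interval

Let $f$ be continuous on $K=[-1,1]$, and define
$$a_n(f)=\min_{p\in\mathcal P_n}\max_{K}|p-f|,\qquad \omega_f(\eta)=\sup_{\|A-A'\|\le\eta}\|f(A)-f(A')\|.$$
The supremum is over symmetric matrices of any size with spectrum in $K$. The first quantity is the error of the best noiseless polynomial method. The second is the sensitivity of the problem itself.

**Theorem 2.4.** *There is a universal integer $C$ such that, for every continuous $f$, every $n\ge1$ and every $\eta\in(0,1]$,*
$$\mathcal E_n(\eta)\ge\max\{a_n(f),\tfrac12\omega_f(\eta)\},\qquad \mathcal E_{Cn}(\eta)\le C\big(a_n(f)+\omega_f(\eta)\big).$$

Suppose that a polynomial method reaches error $\varepsilon$ with $n$ exact products, and that some algorithm reaches it with any number of noisy products. Then $O(n)$ noisy products give error $O(\varepsilon)$. In this sense acceleration is free for every matrix function.

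For example, the minimax error for $A^{1/2}b$ with $0\preceq A\preceq I$ is $\Theta(1/n+\sqrt\eta)$. For $|A|b$ with $\|A\|\le1$ and small $\eta$, it is $\Theta(1/n+\eta\log\log(1/\eta))$. These follow from Bernstein's estimate $a_n(|x|)=\Theta(1/n)$, the inequality $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$, and the sharp operator modulus of $|x|$ found by Aleksandrov and Peller (2011).

## 3 Application to PCA

Fix a nonempty compact $K\subset\mathbb R$ and $\lambda>\max K$, and let $\Delta=\lambda-\max K$. We consider symmetric matrices with
$$\lambda_k\ge\lambda,\qquad\lambda_{k+1},\dots,\lambda_d\in K.$$
No upper bound on $\lambda_1$ is assumed. The algorithm starts from $X_0\in\mathrm{St}(d,k)$ with $\tan\theta_k(U_k,X_0)\le\tau$, where $\tau\ge1$. In one iteration it submits $X\in\mathrm{St}(d,k)$ and receives $AX+\Xi$. We use the noise conditions of Hardt and Price (2014) and Aguié et al. (2026):
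$$\|U_{-k}^\top\Xi\|\le c\Delta\varepsilon,\qquad\|U_k^\top\Xi\|\le c\Delta\cos\theta_k(U_k,X). \tag{4}$$
For $0<\rho<\Delta$, let $G(\rho)$ be the value at $\lambda$ of the Green function of $\mathbb C\setminus K_\rho$ with pole at infinity. It is the largest exponential growth rate at $\lambda$, per unit of degree, of polynomials bounded by one on $K_\rho$.

### 3.1 The Optimal Number of Iterations

**Theorem 3.1.** *There are universal constants $c,C>0$ such that, for every $\varepsilon\in(0,1/8]$, a restarted block version of (1) returns $X$ with $\tan\theta_k(U_k,X)\le\varepsilon$ under conditions (4) after*
$$T\le C\,\frac{\log(\tau/\varepsilon)}{G(\varepsilon\Delta)}$$
*iterations. Its coefficients depend only on $K$, $\lambda$ and $\varepsilon$.*

**Theorem 3.2.** *Let $0<\eta<\Delta$. Suppose that a randomized algorithm reaches $\tan\theta_k(U_k,X)\le\varepsilon$ in $T$ iterations with probability at least $1/2$, for all inputs as above and all noise with $\|\Xi\|\le\eta$ and $U_k^\top\Xi=0$. Then*
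$$T\ge\frac{\log(\tau/\varepsilon)}{G(\eta)}.$$

With $\eta=c\Delta\varepsilon$, this noise satisfies (4). The two bounds therefore differ only by a universal factor in $T$ and a universal factor in the radius of the neighborhood.

**Proof sketch.** The full proofs are in Appendix C. We discretize the equilibrium measure of $K_{\varepsilon\Delta}$ to obtain a filter of degree $O(\log(1/\varepsilon)/G(\varepsilon\Delta))$. We show that under any admissible fixed perturbation this filter improves the angle by a factor $\varepsilon$. Theorem 2.3 then handles the noise, without any analysis of the recurrence.

### 3.2 Examples and Comparison with Lanczos

**Proposition 3.3.** *Let $\varepsilon\le1/8$.*

1. *If $K=[0,\lambda-\Delta]$ with $\Delta<\lambda$, then $1/G(\varepsilon\Delta)=O(\sqrt{\lambda/\Delta})$.*
2. *If $K=[0,\lambda/2]\cup\{\lambda-\Delta\}$ with $\Delta\le\lambda/2$, then $1/G(\varepsilon\Delta)=O(\log(\lambda/\Delta))$.*
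3. *If $K=\{\lambda-2^j\Delta:0\le j\le m\}$ and $2^{-m}\le\eta/\Delta\le1/4$, then $1/G(\eta)\ge e^{\Omega(\sqrt m)}$ for large $m$.*

The first case recovers the rate of ANPM. In the second, the dependence on the gap is exponentially better. The third is in the spirit of the examples of Musco, Musco and Sidford (2018). There, $m+1$ exact iterations find $U_k$ exactly, while every algorithm needs $e^{\Omega(\sqrt m)}$ noisy iterations, even for noise exponentially smaller than the gap.

Finally, the choice of basis cannot be left to orthogonalization.

**Proposition 3.4.** *There is a universal $c'>0$ with the following property. For arbitrarily small $\Delta$ and every $0<\eta\le c'\Delta^{5/4}$, there are a matrix $0\preceq A\preceq2I$ with top eigengap $\Theta(\Delta)$, a starting vector with $\tan\theta_1\le2$, and an $\eta$-oracle, such that every unit vector in the space built by the Lanczos method has $\sin\theta_1\ge c'\eta\Delta^{-5/4}$. This holds even with full reorthogonalization.*

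From such a starting vector, ANPM reaches error $O(\eta/\Delta)$.

## 4 Conclusion

For optimal algorithms, adversarial noise in matrix-vector products is exactly as harmful as one fixed perturbation of the matrix. Questions about noisy algorithms thus become questions of perturbation theory and polynomial approximation. We have answered these for all continuous functions on an interval and for PCA on all spectral sets.

Two questions remain open. The first is whether the rate of Theorem 3.1 can be reached without knowing $K$. The second is when the optimal error can be reached with a short recurrence.

## Appendix A. Useful Results

### A.1 Potential Theory and Contour Estimates

We use the following standard facts (Ransford, 1995). The equilibrium measure $\mu$ of $K_\rho$ is a probability measure on $\partial K_\rho$, invariant under conjugation. The Green function
$$g(z)=\int\log|z-w|\,d\mu(w)-\log\operatorname{cap}K_\rho$$
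vanishes on $K_\rho$, and is positive and harmonic outside. Enlarging a set decreases its Green function. The Bernstein–Walsh inequality states that $|p(z)|\le e^{g(z)\deg p}\max_{K_\rho}|p|$. For an interval, it reads
$$|p(L\cos\theta)|\le e^{|\operatorname{Im}\theta|\deg p}\max_{[-L,L]}|p|,\qquad\theta\in\mathbb C. \tag{5}$$
If $\cos\theta$ is within $\delta$ of $[-1,1]$, then $\cosh(\operatorname{Im}\theta)\le1+\delta$, so $|\operatorname{Im}\theta|\le\sqrt{2\delta}$.

The boundary $\partial K_\rho$ is contained in the union of the curve
$$w(t)=t+i\big(\rho^2-\operatorname{dist}(t,K)^2\big)_+^{1/2},\qquad t\in\mathbb R, \tag{6}$$
and its complex conjugate.

**Lemma A.1.** *The curve (6) has length at most $Cr$ in any disc of radius $r\ge\rho/2$. Moreover, let $A$ be symmetric with all eigenvalues at distance at least $\rho$ from $\partial K_\rho$, and let $R(z)=(z-A)^{-1}$. Then every continuous matrix function $M$ satisfies*
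$$\Big\|\oint_{\partial K_\rho}R(z)M(z)R(z)\,dz\Big\|\le\frac C\rho\max_{\partial K_\rho}\|M\|.$$

*Proof.* Where $\operatorname{dist}(t,K)\le\rho/2$, the curve has slope at most one. The remaining $t$ form intervals that are at least $\rho$ apart. Over each of these, the curve consists of at most two circular arcs of radius $\rho$ and a horizontal part. So the length over any interval of length $\rho$ is at most $C\rho$, which gives the first claim.

Summing over dyadic annuli gives $\int_{\partial K_\rho}|z-\lambda_i|^{-2}|dz|\le C/\rho$ for every eigenvalue $\lambda_i$. Hence $\int\|Rv\|^2|dz|$ and $\int\|R^*v\|^2|dz|$ are at most $C\|v\|^2/\rho$. The Cauchy–Schwarz inequality gives the second claim. ∎

### A.2 Reduction to Krylov Spaces

**Lemma A.2.** *Let $B_0\in\mathbb R^{r\times r}$, $X_0\in\mathbb R^{r\times k}$ and $u\in\mathbb R^r$. Let $\mathcal K$ be the span of the columns of $X_0,B_0X_0,\dots,B_0^nX_0$. Let $J$ be a real square matrix such that $I,J,\dots,J^n$ are linearly independent. Put $B=B_0\oplus J^{\oplus m}$, pad $X_0$ and $u$ with zeros, and let $O$ be a Haar-distributed orthogonal matrix.*

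*An algorithm receives $OX_0$, makes $n$ rounds of at most $k$ exact products with $OBO^\top$, and outputs at most $k$ vectors, with span $\mathcal Y$. For every $\delta>0$ and all sufficiently large $m$, with probability at least $1-\delta$,*
$$\operatorname{dist}(Ou,\mathcal Y)\ge(1-\delta)\operatorname{dist}(u,\mathcal K).$$

*Proof.* Fix the algorithm's random seed. Let $\mathcal S$ be the span of the inputs, queries and answers seen so far. We reveal $O$ gradually. For a query or output $x$ we reveal $O^\top x$, and for an answer we reveal the image under $O$ of the already determined vector $BO^\top x$. At each stage, $O$ is conditionally uniform among the orthogonal matrices consistent with what has been revealed.

So if $x\notin\mathcal S$, the component of $O^\top x$ orthogonal to $O^\top\mathcal S$ has a uniformly random direction in that complement. We may generate this direction by projecting a fresh standard Gaussian vector $g_i$. Then $O^\top x\in O^\top\mathcal S+\mathbb Rg_i$. Processing the queries of each round before its answers, we obtain by induction
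$$O^\top\mathcal Y\subset\mathcal K+\mathcal J,\qquad\mathcal J=\operatorname{span}\{B^jg_i:j\le n,\ i\le k(n+1)\}.$$

By the law of large numbers, $m^{-1}\langle B^jg_i,B^{j'}g_{i'}\rangle$ tends in probability to $\mathbf 1_{i=i'}\operatorname{tr}((J^j)^\top J^{j'})$. This limiting Gram matrix is positive definite. The first $r$ coordinates of $m^{-1/2}B^jg_i$ tend to zero. Hence, for large $m$ and with probability at least $1-\delta$, every $w\in\mathcal J$ has a projection on $\mathbb R^r$ of norm at most $\delta\|w\|$. On this event, for $v\in\mathcal K$ and $w\in\mathcal J$,
$$\|u-v-w\|^2\ge\|u-v\|^2-2\delta\|u-v\|\|w\|+\|w\|^2\ge(1-\delta^2)\|u-v\|^2.\qquad∎$$

We will use one construction repeatedly. Let $\Sigma$ be the shift on $\mathbb R^{n+1}$, with $\Sigma e_j=e_{j+1}$ for $0\le j<n$ and $\Sigma e_n=0$. For $s>0$, set
$$J(A,s)=I_{n+1}\otimes A+s\,\Sigma\otimes I. \tag{7}$$
This matrix is within $s$ of a direct sum of copies of $A$. For $b\ne0$ and $j\le n$, the last nonzero block of $J(A,s)^j(e_0\otimes b)$ is block $j$. These $n+1$ vectors are therefore linearly independent.

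## Appendix B. Proofs for Section 2

### B.1 Proof of Theorem 2.3

For an instance $(A,W,Q)$ and any matrix $V=[v_0,\dots,v_n]\in\mathbb R^{d\times(n+1)}$, put $V_-=[v_0,\dots,v_{n-1}]$ and $V_+=[v_1,\dots,v_n]$. Define
$$D=W(V_+-AV_-),\qquad\Gamma=V_-^\top V_--D^\top D,\qquad\ell=Q(v_0,Vp).$$
Let $\mathcal C$ be the set of all pairs $(\ell,\Gamma)$ obtained in this way. Scaling $V$ scales the pair by any nonnegative factor, and direct sums add pairs. Thus $\mathcal C$ is a convex cone.

**Fixed perturbations.** Suppose that $\Gamma\succeq0$. Then $V_-u\mapsto Du$ is a well-defined contraction on the range of $V_-$. Extend it by zero to a matrix $Z$, and let $E=W^{-1}Z$. We have $\|WE\|\le1$ and $V_+=(A+E)V_-$. Hence $Vp=p(A+E)v_0$, and the hypothesis gives $\ell\le0$.

**Separation.** The cone $\mathcal C$ is thus disjoint from the open convex cone $\{\ell>0,\ \Gamma\succ0\}$. So there is a nonzero pair $(a,P)$ such that $a\ell+\langle P,\Gamma\rangle$ is nonpositive on the first cone and nonnegative on the second. The latter property forces $a\ge0$ and $P\succeq0$.

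The cone $\mathcal C$ contains a point with $\Gamma\succ0$. Indeed, take $n+1$ copies of any instance, and let $v_j=J(A,s)^j(e_0\otimes b)$ with $b\ne0$ and $0<s<1/\|W\|$. Then $\Gamma\succeq(1-s^2\|W\|^2)V_-^\top V_-\succ0$. This rules out $a=0$. After rescaling,
$$\ell+\langle P,\Gamma\rangle\le0\quad\text{for every instance and every }V. \tag{8}$$

**Choice of the basis.** We can write
$$P=\sum_{t=0}^{n-1}d_t\,\phi_t\phi_t^\top,\qquad d_t\ge0,$$
with $\phi_t$ monic of degree $t$. To do so, let $d_{n-1}$ be the last diagonal entry of $P$. If it is positive, let $\phi_{n-1}$ be the last column divided by $d_{n-1}$. Otherwise that column is zero, and we take $\phi_{n-1}=z^{n-1}$. In both cases $P-d_{n-1}\phi_{n-1}\phi_{n-1}^\top$ is positive semidefinite with zero last row and column, and we continue by induction. Finally, set $\phi_n=z^n$.

**Arbitrary noise.** Consider a run of (1) in this basis, and define $V$ by $V\phi_t=x_t$ for $0\le t\le n$. Then $v_0=b$ and $Vp=y$. For $t<n$, we have $V_-\phi_t=x_t$ and
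$$V_+\phi_t=V(z\phi_t)=x_{t+1}+\sum_{s\le t}\beta_{t,s}x_s=Ax_t+\xi_t.$$
Therefore $D\phi_t=W\xi_t$, and
$$\langle P,\Gamma\rangle=\sum_{t<n}d_t\big(\|x_t\|^2-\|W\xi_t\|^2\big)\ge0.$$
By (8), $Q(b,y)=\ell\le0$. ∎

### B.2 Proof of Theorem 2.2

The supremum in (2) is a finite convex function of $p$. It is coercive, because $p\mapsto\|p(J(A,\eta))\|$ is a norm on $\mathcal P_n$. So it has a minimizer $p$, with value $s$.

**Upper bound.** Apply Theorem 2.3 with $W=I/\eta$ and $Q(b,y)=\|y-Fb\|^2-s^2\|b\|^2$.

In the main example, inequality (8) in dimension one is (3) with $\sigma=s^2$, after rescaling $P$. Conversely, summing (3) over the coordinates of an eigenbasis gives (8) with $\sigma$ in place of $s^2$. This justifies the convex program in Section 2.1.

**Lower bound.** Let $\mathcal G$ be the set of Gram matrices of $(b,Bb,\dots,B^nb,Fb)$, where $(A,F)\in\mathcal F$, $\|B-A\|\le\eta$ and $\|b\|=1$. It is bounded. It is also convex, as one sees by taking direct sums with input $\sqrt t\,b\oplus\sqrt{1-t}\,b'$.

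The quantity $\|p(B)b-Fb\|^2$ is convex in $p$ and linear in the Gram matrix $\Theta$. Let $h(\Theta)$ be its infimum over $p$. This function is concave and nonnegative on the compact set $\overline{\mathcal G}$. By Sion's minimax theorem, $h(\Theta^*)=s^2$ for some $\Theta^*\in\overline{\mathcal G}$. If $\Theta_0$ is in the relative interior of $\mathcal G$ and $0<t<1$, then $(1-t)\Theta^*+t\Theta_0$ belongs to $\mathcal G$, and $h$ is at least $(1-t)s^2$ there.

So for every $\delta\in(0,1)$ there are $A,F,B_0,b$ as above such that $Fb$ is at distance at least $(1-\delta)s$ from $\operatorname{span}(b,B_0b,\dots,B_0^nb)$. Apply Lemma A.2 with $X_0=b$, $u=Fb$ and $J=J(A,\eta)$. Multiplication by $OBO^\top$ is an $\eta$-oracle for a conjugated direct sum of copies of $A$. The corresponding pair belongs to $\mathcal F$, and its target vector is $Ou$. Averaged over $O$, the error of any algorithm is at least $(1-\delta)^3s$. Let $\delta\to0$. ∎

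### B.3 Proof of Theorem 2.4

Taking $E=0$ in (2) gives $\mathcal E_n(\eta)\ge a_n(f)$. If $\|A-A'\|\le\eta$ and $p$ is optimal, then $p(A')$ is within $\mathcal E_n(\eta)$ of both $f(A)$ and $f(A')$. This proves the lower bound.

For the upper bound, the case of constant $f$ is trivial. Otherwise, scale $f$ so that $a_n(f)+\omega_f(\eta)=1$. By Theorem 2.2, the next two lemmas suffice.

**Lemma B.1.** *There is a real polynomial $q$ of degree at most $Cn$ such that $|q-f|\le C$ on $K=[-1,1]$ and $|q'|\le C/\eta$ on $K_{2\eta}$.*

*Proof.* **Smoothing.** We use de la Vallée Poussin means. Fix an even Schwartz function $\kappa$ whose Fourier transform is real, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Define
$$S_Nh(\cos\theta)=\int_{\mathbb R}h(\cos(\theta-t/N))\,\kappa(t)\,dt.$$
This operator is uniformly bounded, maps into $\mathcal P_{2N}$ and fixes $\mathcal P_N$. On $[-1,1]$,
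$$|S_Nh-h|\le C\min\Big\{a_N(h),\frac{\operatorname{Lip}(h\circ\cos)}N\Big\},\qquad|(S_Nh)'|\le C\operatorname{Lip}(h). \tag{9}$$
The first bound is immediate. For the second, differentiation gives
$$|(S_Nh)'(\cos\theta)|\sin\theta\le C\operatorname{Lip}(h)(\sin\theta+1/N),\qquad 0\le\theta\le\pi.$$
This suffices where $\sin\theta\ge1/(2N)$. The remaining points are within $N^{-2}$ of that subinterval, so (5) covers them.

Let $h$ be the piecewise linear interpolant of $f$ on a uniform grid with spacing in $[\eta/2,\eta]$. Then $|h-f|\le1$ and $\operatorname{Lip}(h)\le2/\eta$. By (9), the polynomial $p=S_nh$ satisfies $|p-f|\le C$ and $|p'|\le C/\eta$ on $K$. If $n^2\eta\le4$, then (5) shows that $q=p$ works.

**Enlarging the interval.** Suppose that $n^2\eta>4$. Put
$$s=\min\{n\eta,2\},\qquad L=1+s^2,\qquad N=\lceil s/\eta\rceil.$$
Then $s^2\ge4\eta$ and $N\le\min\{n,2s/\eta\}$. On $K_{2\eta}$ we have $|L^2-z^2|\ge s^2/2$. Integrating the derivative of $\arccos(z/L)$ therefore gives $|\operatorname{Im}\arccos(z/L)|\le C\eta/s$ there. By (5), it is enough to find $q$ of degree at most $CN$ with $|q-p|\le C$ on $K$ and $|q'|\le C/\eta$ on $[-L,L]$.

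Write $x=L\cos\theta$ with $0\le\theta\le\pi$. We construct a polynomial $\chi$ such that $\deg(\chi p')\le CN$ and, on $[-L,L]$,
$$0\le\chi\le1,\qquad|\chi p'|\le C/\eta,\qquad(1-\chi)\sin\theta\le Cs. \tag{10}$$
If $s\ge1/10$, take $\chi=0$. Otherwise $N=n$ and $ns>4$. For a large constant $C_1$, let $M=\lfloor1/(4s)\rfloor$, $m=\lceil C_1ns\rceil$, and
$$\psi(x)=\Big(\frac{\sin M\theta}{M\sin\theta}\Big)^2,\qquad\chi(x)=\mathbb P\big[\operatorname{Bin}(m,\psi(x))<m/2\big].$$
Then $\chi$ is a polynomial of degree at most $2Mm\le Cn$. Markov's inequality gives $1-\chi\le2\psi\le2/(M\sin\theta)$, which is the last bound in (10).

For $1\le|x|\le L$ we have $\sin\theta\le\sqrt2s$, and hence $\psi\ge3/4$. Hoeffding's inequality gives $\chi\le e^{-m/8}$ there, while (5) gives $|p'|\le Ce^{Cns}/\eta$. Choosing $C_1$ large enough proves (10).

Now define, on $[-L,L]$,
$$q_1(x)=\int_0^x\chi p',\qquad r(x)=p(0)+\int_0^x(1-\chi)p'\,\mathbf 1_K.$$
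We have $q_1+r=p$ on $K$. By (10), $\operatorname{Lip}(r)\le C/\eta$, and $\theta\mapsto r(L\cos\theta)$ has Lipschitz constant at most $Cs/\eta\le CN$. Take $q=q_1+S_Nr$, with $S_N$ rescaled to $[-L,L]$. The required bounds follow from (9) and (10). ∎

**Lemma B.2.** *This polynomial satisfies $\|q(A+E)-f(A)\|\le C$ whenever $A$ is symmetric, $\|A\|\le1$ and $\|E\|\le\eta$.*

*Proof.* We allow $E$ to be complex. On $\partial K_{2\eta}$, the resolvent $R=(z-A)^{-1}$ satisfies $\|RE\|\le1/2$, and
$$\widetilde R:=(z-A-E)^{-1}=(I-RE)^{-1}R=R+RER+RERE\widetilde R.$$
Cauchy's formula gives
$$q(A+E)=q(A)+\mathcal L(E)+\frac1{2\pi i}\oint q(z)RERE\widetilde R\,dz,$$
where $\mathcal L$ is complex linear.

The function $RE\,q(A)RE\widetilde R$ is analytic outside the contour and decays as $|z|^{-3}$, so its integral vanishes. The last term is thus
$$\frac1{2\pi i}\oint R\Big[E\,(q(z)-q(A))R\,E\,(I-RE)^{-1}\Big]R\,dz.$$
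Since $K_{2\eta}$ is convex, $\|(q(z)-q(A))R\|\le\max_{K_{2\eta}}|q'|\le C/\eta$. The bracket has norm at most $C\eta$, and Lemma A.1 gives
$$\|q(A+E)-q(A)-\mathcal L(E)\|\le C. \tag{11}$$

Suppose first that $E$ is Hermitian, and let $A'=(A+E)/(1+\eta)$. Then $\|A'\|\le1$ and $\|A'-A\|\le2\eta$. The definition of $\omega_f$ also covers complex Hermitian matrices, through their real representations. Using the midpoint of $A$ and $A'$, we get $\|f(A')-f(A)\|\le2$. The spectral theorem and Lemma B.1 give $\|q(A+E)-f(A')\|\le C$ and $\|q(A)-f(A)\|\le C$. With (11), this shows that $\|\mathcal L(E)\|\le C$.

A general $E$ equals $E_1+iE_2$, with $E_1,E_2$ Hermitian of norm at most $\eta$. So $\|\mathcal L(E)\|\le C$ again, and (11) completes the proof. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 3.1

By shifting and scaling $A$, assume that $\max K=0$ and $\lambda=\Delta=1$. Let $g$ and $\mu$ be the Green function and equilibrium measure of $K_\varepsilon$, and write $G=g(1)$. We first construct the filter. The difficulty is to avoid any dependence on the diameter of $K$ or on its number of components.

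**Lemma C.1.** *For every $\delta\in(0,\varepsilon]$, there is a real polynomial $p(z)=\prod_j(z-z_j)$ of degree at most $C\log(1/\delta)/G$, with $\operatorname{Re}z_j\le\varepsilon$, such that*
$$\max_{K_{\varepsilon/2}}|p|\le\delta\prod_j\big(|1-z_j|-\tfrac14\big).$$

*Proof.* **Mass near the edge.** Since $g(0)=0$,
$$g(z)=\int\log\frac{|z-w|}{|w|}\,d\mu(w).$$
On the support of $\mu$ we have $|w|\ge\varepsilon$ and $\operatorname{Re}w\le\varepsilon$. In particular, $G\le\log(1+1/\varepsilon)$. Let $m(r)=\mu\{|w|\le r\}$. For $r\ge1$, the integrand at $z=3r$ is nonnegative, and it is at least $\log2$ when $|w|\le r$. Thus $g(3r)\ge m(r)\log2$.

The function $g$ is positive and harmonic in the sector $|\arg(z-2\varepsilon)|<3\pi/4$. The map $z\mapsto(z-2\varepsilon)^{2/3}$ sends this sector to a half-plane, where Harnack's inequality gives $g(3r)\le(4r)^{2/3}G$. Hence $m(r)\le4r^{2/3}G$ for $r\ge1$. With $r_0=24^3$,
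$$G\le m(r_0)\log(1+1/\varepsilon)+\int_{r_0}^\infty\frac{m(r)}{r^2}\,dr\le m(r_0)\log(1+1/\varepsilon)+\frac G2.$$
Therefore
$$m(r_0)\ge\frac G{2\log(1+1/\varepsilon)}. \tag{12}$$

**Discretization.** Let $n=\lceil C_1\log(1/\delta)/G\rceil$ for a large constant $C_1$. The upper bound on $G$ shows that $n\le C\log(1/\delta)/G$. Let $\nu$ be the image of $\mu$ under the real part, and let $t_j$ be its $j/n$ quantile for $1\le j\le n$. The distribution functions of $n\nu$ and of the counting measure of the $t_j$ differ by at most one. With $w(t)$ as in (6) for $\rho=\varepsilon$, set
$$p_0(z)=\prod_{j=1}^n(z-w(t_j))(z-\overline{w(t_j)}).$$

Fix $z\in K_{\varepsilon/2}$. For $t\in[\min K-\varepsilon,\varepsilon]$, let
$$\varphi(t)=\log\frac{|z-w(t)|\,|z-\overline{w(t)}|}{|1-w(t)|^2}.$$
By the symmetry of $\mu$, $\int\varphi\,d\nu=2(g(z)-g(1))=-2G$. Integration by parts gives
$$\Big|\log\Big|\frac{p_0(z)}{p_0(1)}\Big|+2nG\Big|\le\operatorname{Var}\varphi\le\int\frac{|z-1|}{|w-z||w-1|}\,|dw|,$$
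where the integral runs over this part of the curve and over its conjugate.

Put $r=\min\{|w-z|,|w-1|\}$. Then $r\ge\varepsilon/2$, and the integrand is at most $\min\{2/r,|z-1|/r^2\}$. We sum over dyadic values of $r$, using Lemma A.1 and $|z-1|\ge1/2$. This gives a universal integer $j_0$ such that
$$\Big|\log\Big|\frac{p_0(z)}{p_0(1)}\Big|+2nG\Big|\le2j_0\log\frac{|z-1|}\varepsilon. \tag{13}$$

**Removing the dependence on $z$.** By (12), at least $j_0$ of the $t_j$ satisfy $t_j\ge-r_0$ when $C_1$ is large. Delete $j_0$ of the corresponding conjugate pairs of zeros from $p_0$, and call the result $p$. Each deleted zero $w$ satisfies $|1-w|\le r_0+2$ and $|z-w|\ge\varepsilon/2$. Consequently,
$$\frac{|1-w|}{|z-w|}\le\frac C{\varepsilon|z-1|},\qquad\frac{|1-w|}{|w|}\ge1.$$
Together with (13), these inequalities give a universal $C_0$, independent of $C_1$, such that
$$\max_{K_{\varepsilon/2}}|p|\le\varepsilon^{-C_0}e^{-2nG}|p(1)|,\qquad|p(0)|\ge\varepsilon^{C_0}e^{-2nG}|p(1)|.$$

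Every zero $z_j$ is within $\varepsilon$ of the negative half-line, so $|1-z_j|\ge|z_j|+1/2$. Hence
$$|1-z_j|-\tfrac14\ge\tfrac12(|1-z_j|+|z_j|)\ge\sqrt{|1-z_j||z_j|}.$$
The product in the statement is thus at least $\sqrt{|p(1)p(0)|}\ge\varepsilon^{C_0/2}e^{-nG}|p(1)|$. The lemma follows once $\varepsilon^{-3C_0/2}e^{-nG}\le\delta$, which holds for large $C_1$. ∎

Take $\delta=\varepsilon^2/20$, and from now on divide $p$ by $\prod_j(|1-z_j|-1/4)$.

Consider all symmetric matrices with spectrum in $[1,\infty)\cup K$. Write them as $A=\Lambda_1\oplus\Lambda_2$ according to these two parts, with spectral projections $\Pi_1,\Pi_2$, and write vectors as $x=(x^{(1)},x^{(2)})$. Define
$$W=\frac1{2c}\big(\Pi_1+\varepsilon^{-1}\Pi_2\big),\qquad Q(b,y)=\frac{\|y^{(2)}\|^2}{\varepsilon^2}-\|y^{(1)}\|^2+\frac{\|b^{(1)}\|^2}4-\frac{\|b\|^2}{10}.$$
These instances are closed under direct sums, since both blocks have arbitrary size.

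**Lemma C.2.** *If $c$ is a sufficiently small universal constant, then $Q(b,p(A+E)b)\le0$ whenever $\|WE\|\le1$.*

*Proof.* Let $B=A+E$. We have $\|E\|\le2c$ and $\|\Pi_2E\|\le2c\varepsilon$. If $\varepsilon/2\le\operatorname{dist}(z,K)\le1/2$, then $R=(z-A)^{-1}$ satisfies $\|RE\|\le\|RW^{-1}\|\le4c$. So $B$ has no eigenvalue in this region, and there
$$(z-B)^{-1}=R+RE(I-RE)^{-1}R.$$
Let $\Pi$ be the spectral projection of $B$ for its eigenvalues in $K_{\varepsilon/2}$. Lemma A.1 on $\partial K_{1/2}$ gives $\|\Pi-\Pi_2\|\le Cc$. On $\partial K_{\varepsilon/2}$ it gives $\|p(B)\Pi\|\le\delta(1+Cc/\varepsilon)$. For a small enough $c\le1/100$,
$$\|\Pi-\Pi_2\|\le1/20,\qquad\|p(B)\Pi\|\le\varepsilon/20. \tag{14}$$

By the first bound, the range of $I-\Pi$ is the range of a matrix $Z=\binom IH$ with $\|H\|\le1$. This space is invariant, so $BZ=ZM$ for some $M$. The two block rows of this identity read
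$$M=\Lambda_1+\Pi_1EZ,\qquad HM-\Lambda_2H=\Pi_2EZ.$$
In particular, $\|M-\Lambda_1\|\le4c\le1/4$, and so $\|e^{-tM}\|\le e^{-3t/4}$ for $t\ge0$. Since $\Lambda_2\preceq0$,
$$\|H\|=\Big\|\int_0^\infty e^{t\Lambda_2}\,\Pi_2EZ\,e^{-tM}dt\Big\|\le\frac{16c\varepsilon}3\le\frac\varepsilon{10}.$$
Also $\|(M-z_j)v\|\ge(|1-z_j|-1/4)\|v\|$ for every $v$, because $\Lambda_1\succeq I$ and $\operatorname{Re}z_j\le1$. By our normalization, $\|p(M)v\|\ge\|v\|$.

Let $\|b\|=1$, and write $(I-\Pi)b=Zv$. Then $\|v-b^{(1)}\|\le1/20$, and $y=p(B)b$ equals $Zp(M)v+p(B)\Pi b$. By (14),
$$\|b^{(1)}\|\le\|y^{(1)}\|+\frac1{10},\qquad\|y^{(2)}\|\le\frac\varepsilon{10}\big(\|y^{(1)}\|+1\big).$$
Squaring gives $\varepsilon^{-2}\|y^{(2)}\|^2+\frac14\|b^{(1)}\|^2\le\|y^{(1)}\|^2+\frac1{40}$. ∎

*Proof of Theorem 3.1.* Take the basis given by Theorem 2.3 for this polynomial and these instances. One *epoch* runs (1) on $d\times k$ matrices $Z_t$, starting from the current estimate $X$. To multiply $Z_t$, factor it as $Z_t=\widetilde X_tR_t$ with $\widetilde X_t\in\mathrm{St}(d,k)$, query $\widetilde X_t$, and multiply the answer by $R_t$. The factor $R_t$ need not be invertible. At the end, orthonormalize the output $Y$.

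Suppose that $\tan\theta_k(U_k,X)\le\tau'$ with $\tau'\ge1$, and fix a nonzero $u\in\mathbb R^k$. The vectors $x_t=Z_tu$ follow (1) with input $b=Xu$, output $y=Yu$ and noise $\xi_t=\Xi_tR_tu$. By (4),
$$\|\xi_t^{(1)}\|\le c\|x_t^{(1)}\|,\qquad\|\xi_t^{(2)}\|\le c\varepsilon\|x_t\|.$$
The scaling $\hat x=(x^{(1)},x^{(2)}/\tau')$ commutes with $A$. So the $\hat x_t$ also follow (1), with noise satisfying $\|\hat\xi_t^{(1)}\|\le c\|\hat x_t\|$ and $\|\hat\xi_t^{(2)}\|\le c\varepsilon\|\hat x_t\|$. Thus $\|W\hat\xi_t\|\le\|\hat x_t\|$, and Theorem 2.3 gives $Q(\hat b,\hat y)\le0$.

Since $\|\hat b^{(1)}\|^2\ge\|\hat b\|^2/2>0$, it follows that $\|y^{(2)}\|<\varepsilon\tau'\|y^{(1)}\|$. This holds for every $u\ne0$. Hence $Y$ has full rank, and the new estimate has tangent at most $\varepsilon\tau'$.

After $j\ge1$ epochs, the tangent is at most $\max\{\varepsilon^j\tau,\varepsilon\}$. So $\lceil\log(\tau/\varepsilon)/\log(1/\varepsilon)\rceil$ epochs suffice, and each uses at most $C\log(1/\varepsilon)/G$ iterations. ∎

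### C.2 Proof of Theorem 3.2

Write $G=G(\eta)$. By Bernstein–Walsh, $e^{-TG}|p(\lambda)|\le\max_{K_\eta}|p|$ for all complex polynomials of degree at most $T$. By separation in this finite-dimensional space, the functional $p\mapsto e^{-TG}p(\lambda)$ is a finite convex combination of functionals $p\mapsto\zeta p(z)$ with $|\zeta|=1$ and $z\in K_\eta$. Thus there are points $z_j\in K_\eta$ and probability weights $w_j$ such that
$$e^{-2TG}|p(\lambda)|^2\le\sum_jw_j|p(z_j)|^2.$$

Let $B_2$ be the direct sum of the real $2\times2$ matrices representing multiplication by the $z_j$. Choose $t_j\in K$ with $|z_j-t_j|\le\eta$, and let $A_2=\bigoplus_jt_jI_2$. Then $\|B_2-A_2\|\le\eta$. The unit vector $v$ with blocks $(\sqrt{w_j},0)$ satisfies $\|p(B_2)v\|\ge e^{-TG}|p(\lambda)|$ for all $p\in\mathcal P_T$.

Take
$$B_0=\lambda I_k\oplus B_2,\qquad X_0=\Big[e_1,\dots,e_{k-1},\frac{e_k+\tau v}{\sqrt{1+\tau^2}}\Big].$$
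Every nonzero vector in the Krylov space of depth $T$ makes an angle with $e_k$ whose tangent is at least $\tau e^{-TG}$.

Apply Lemma A.2 with $n=T$, $u=e_k$ and $J=J(\max K,\eta)$, viewing $\max K$ as a $1\times1$ matrix. Let the true matrix be
$$A=O\big(\lambda I_k\oplus A_2\oplus(\max K)I\big)O^\top.$$
Products with $OBO^\top$ have noise $\|\Xi\|\le\eta$ with $U_k^\top\Xi=0$, and the initial tangent is $\tau$. With probability at least $1-\delta$, the output satisfies
$$\sin\theta_k\ge(1-\delta)\sin\arctan(\tau e^{-TG}).$$
If $\tau e^{-TG}>\varepsilon$, this contradicts the assumed success probability for small $\delta$. ∎

### C.3 Proofs of Propositions 3.3 and 3.4

*Proof of Proposition 3.3.* (1) Let $a=\lambda-\Delta$ and $\rho=\varepsilon\Delta$. The set $K_\rho$ lies in the ellipse $|z-a|+|z+a|\le2(a+\rho)$. Comparing Green functions,
$$G(\rho)\ge\int_{a+\rho}^\lambda\frac{dx}{\sqrt{x^2-a^2}}\ge\frac{\Delta-\rho}{\sqrt{2\lambda\Delta}}.$$

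(2) Let $p(z)=z^m(z-\lambda+\Delta)$, with $m=\lceil C\log(\lambda/(\varepsilon\Delta))\rceil$. On the disc around $\lambda-\Delta$, we have $|p|\le\varepsilon\Delta\lambda^m=\varepsilon p(\lambda)$. On the rest of $K_{\varepsilon\Delta}$, we have $|p|\le2\lambda(3\lambda/4)^m\le\varepsilon p(\lambda)$. Bernstein–Walsh gives $G(\varepsilon\Delta)\ge\log(1/\varepsilon)/(m+1)$.

(3) Shift and scale so that $\lambda=0$ and $K=\{-2^j:0\le j\le m\}$. Let $\mu_i$ be the equilibrium mass of the circle around $-2^i$. For every $j$,
$$-G(\eta)=\int\log|1+2^j/w|\,d\mu(w).$$
On circle $i$, the integrand is at least $h_{j-i}$, where
$$h_l=(l-3)\log2\ \ (l\ge1),\qquad h_0=-(2m+1)\log2,\qquad h_l=-2^{l+1}\ \ (l\le-1).$$
Let $r=e^{-c_1/\sqrt m}$ for a small constant $c_1$. Multiplying by $r^j$ and summing over $j$ gives
$$G(\eta)\le-\sum_{i=0}^m\mu_ir^i\sum_{l=-i}^{m-i}h_lr^l.$$
The negative terms of each inner sum total at least $-Cm$. If $i\le m/2$ and $m$ is large, the terms with $4\le l\le\sqrt m/c_1$ contribute $\Omega(m/c_1^2)$. So these inner sums are nonnegative when $c_1$ is small. Only the indices $i>m/2$ remain, and $G(\eta)\le Cme^{-c_1\sqrt m/2}$. ∎

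*Proof of Proposition 3.4.* Let $L$ be the Laplacian of the path on $\{0,\dots,n\}$, and set
$$D=\operatorname{diag}(n,1,\dots,1),\qquad A_0=I-\tfrac18D^{-1/2}LD^{-1/2}.$$
This matrix is tridiagonal, with spectrum in $[1/2,1]$. Its top eigenvector is $u=(\sqrt n,1,\dots,1)/\sqrt{2n}$, with eigenvalue one. Its eigengap $\Delta$ is $\Theta(n^{-2})$. Indeed, the inequality $\sum_iD_{ii}(h_i-h_0)^2\le n^2h^\top Lh$ gives the lower bound, and the centered test vector $h_i=i$ gives the upper bound.

Add a coordinate vector $w$, put $\mathbf 1=e_0+\dots+e_n$, and let
$$A=\big(A_0\oplus(1-\Delta)\big)+\eta\,(w\mathbf 1^\top+\mathbf 1w^\top).$$
The last term has norm $\eta\sqrt{n+1}$, which is at most $\Delta/10$ for small $c'$. So $0\preceq A\preceq2I$, and $A$ has eigengap $\Theta(\Delta)$. By the Weyl and Davis–Kahan inequalities, its top eigenpair $(\lambda',u')$ satisfies $|\lambda'-1|\le\Delta/10$ and $\|u'-u\|\le1/5$. In particular, the starting vector $e_0$ has $\tan\theta_1\le2$, and $\langle\mathbf 1,u'\rangle\ge\sqrt{n+1}/2$.

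An $\eta$-oracle may answer $A_0e_j$ to each query $e_j$. The Lanczos method then queries $e_0,\dots,e_n$, which are exactly orthogonal, and terminates with a space orthogonal to $w$. However, the eigenvalue equation gives
$$\langle w,u'\rangle=\frac{\eta\langle\mathbf 1,u'\rangle}{\lambda'-1+\Delta}\ge\frac{\eta\sqrt{n+1}}{3\Delta}\ge c'\eta\Delta^{-5/4}.\qquad∎$$
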